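\documentclass[final,11pt,leqno]{siamltex}
\usepackage{amsfonts}
\usepackage{amsmath}
\def\CC{{\mathbb C}}
\def\dist{\operatorname{dist}}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Stable computation of minimal determinantal representations
of bivariate polynomials of any degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm that, for an arbitrary complex bivariate polynomial $p$ of degree $n$, computes $n\times n$ matrices $A$, $B$, $C$ such that $\det(xA+yB+C)$ agrees with $p$ up to a prescribed normwise relative error $\varepsilon$. For a fixed failure probability, it solves $O(n^3)$ univariate equations of degree $n$ and performs $O(n^6\log n)$ further operations on numbers of $O(\log(n/\varepsilon))$ bits. The result is stable: a small relative perturbation of the matrices is amplified in the determinant by a factor that is polynomial in $n$ and independent of $p$ and $\varepsilon$. The polynomial need not be smooth, irreducible, or square-free. We also give an exact construction of $n\times n$ Hessenberg representations for all polynomials, which settles the sextic case left open by Buckley and Plestenjak together with all higher degrees.
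\end{abstract}

\begin{keywords}
bivariate polynomial, determinantal representation, backward stability, volume sampling, two-parameter eigenvalue problem
\end{keywords}

\begin{AMS}
65F15, 65H04, 65G50, 65Y20, 14M12, 14Q05.
\end{AMS}

\section{Introduction}
A pencil $xA+yB+C$ of square matrices is a \textit{determinantal representation} of the polynomial
$$p(x,y)=\det(xA+yB+C).$$
When $p$ has degree $n$, the matrices are at least $n\times n$, and by Dixon's theorem \cite{Dixon} this size can always be reached over $\CC$. We call such representations \textit{minimal}. In this paper we show that they can be computed stably, in polynomial time and with short floating-point numbers, for all polynomials of all degrees.

The interest in this problem comes from the root finder of Plestenjak and Hochstenbach \cite{PH}, which replaces two bivariate polynomials by their representations and solves a two-parameter eigenvalue problem. With minimal representations this problem is generically nonsingular and costs $O(n^6)$ operations. The representation plays the role of the companion matrix, and it should share the property that makes the companion matrix reliable \cite{EM}: for a well-scaled polynomial, a small change of the matrix is a small change of the polynomial. We thus need a construction that is minimal, accepts every input, and is stable. Each of the available constructions gives up, or does not guarantee, one of these.

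Buckley and Plestenjak \cite{BP} construct minimal representations of all polynomials of degree $n\le5$ from the roots of a few univariate polynomials. For $n=6$ their method leads to a Hessenberg determinant with three prescribed subdiagonal entries, and they leave this problem open. They add some measures against the loss of accuracy, but give no error bounds.

The algorithm of Plestenjak \cite{Ple} works in exact arithmetic for square-free polynomials of any degree; other polynomials have to be factored first. In floating-point arithmetic it suffers from ill-conditioning, and \cite[Section 6]{Ple} estimates the largest safe degree to be 10, even for generic input.

The uniform representations of \cite{Uniform} require no computation at all. Their size is $2n-1$, so they lead to a larger and singular two-parameter eigenvalue problem.

Our main result is Theorem \ref{thm:main}. Given any complex polynomial of degree $n$, a tolerance $\varepsilon$, and a failure probability $\gamma$, Algorithm 2 returns with probability at least $1-\gamma$ an $n\times n$ representation of a polynomial within relative distance $\varepsilon$ of the input. Outside the calls of a univariate root finder it uses $O(\log\frac n{\varepsilon\gamma})$ bits of precision, and its total bit complexity is $O(n^6)$ up to a power of this logarithm. The returned pencil amplifies small perturbations by a factor of at most $(n/\gamma)^c$, where $c$ is an absolute constant. The exponent $c$ from our proof is large. What matters is that the factor is polynomial in $n$ and stays bounded when $\varepsilon\to0$ or the curve degenerates. Before that, we solve the exact problem of \cite{BP} in all degrees and show that the shape used there can be exponentially unstable.

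We start from the classical correspondence between representations and sets of $n(n-1)/2$ points of the curve that lie on no curve of degree $n-2$ \cite{Beauville,Vinnikov}. We choose these points by volume sampling \cite{AB,HKPV}, a randomized relative of the pivoting used for approximate Fekete points \cite{SV}, and we regularize the input by a small random perturbation, as in \cite{Banks}. The new ingredient is the weight $1/p_x$ in the sampling. With this weight, an estimate for abelian differentials gives bounds that do not depend on how close the sheets of the curve are to each other.

We proceed as follows. Section \ref{sec:stable} defines stability, and Section \ref{sec:hess} contains the exact construction. In Section \ref{sec:red} we reduce the problem to interpolation, and in Section \ref{sec:ext} we prove the key estimate. Sections \ref{sec:lines} and \ref{sec:nodes} describe the random choices. These parts are assembled into an algorithm in Section \ref{sec:alg}, whose cost and rounding errors are analyzed in Section \ref{sec:round}. The last section contains conclusions.

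\section{Stable representations}\label{sec:stable}

Throughout, $n\ge2$. We identify a polynomial $p(x,y)$ of degree at most $n$ with the form $p(x,y,z)=z^np(x/z,y/z)$, and we write $\Pi_d$ for the space of bivariate polynomials of degree at most $d$. We use the norm
$$\|p\|=\max_{|x|=|y|=|z|=1}|p(x,y,z)|.$$
If $\|p\|_1$ and $\|p\|_2$ denote the norms of the vector of coefficients, then
$$\|p\|_2\le\|p\|\le\|p\|_1\le(n+1)\|p\|_2,$$
so the choice among these norms does not affect our results. For a pencil $M=xA+yB+zC$ we put $\|M\|=\|A\|+\|B\|+\|C\|$, where matrices carry the spectral norm.

\begin{definition}
Let $K\ge1$. An $n\times n$ pencil $M$ with $\det M\not\equiv0$ is \textit{$K$-stable} if
$$\frac{\|\det(M+E)-\det M\|}{\|\det M\|}\le K\,\frac{\|E\|}{\|M\|}$$
for all pencils $E$ with $\|E\|\le\|M\|/K$.
\end{definition}

Multiplication of $M$ by a nonzero scalar preserves this property. Up to a constant, so does a small perturbation.

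\begin{lemma}\label{lem:near}
If $M$ is $K$-stable and $\|\widehat M-M\|\le\|M\|/(2K)$, then $\widehat M$ is $9K$-stable.
\end{lemma}

\begin{proof}
We have $\|\det\widehat M-\det M\|\le\frac12\|\det M\|$ and $\|\widehat M\|\le\frac32\|M\|$. For $\|E\|\le\|M\|/(2K)$ it follows that
$$\|\det(\widehat M+E)-\det\widehat M\|\le\tfrac32\|\det M\|\le3\|\det\widehat M\|.$$
At each point of the torus we apply the Schwarz lemma to $\zeta\mapsto\det(\widehat M+\zeta E)-\det\widehat M$. This improves the factor $3$ to $6K\|E\|/\|M\|\le9K\|E\|/\|\widehat M\|$. All $E$ with $\|E\|\le\|\widehat M\|/(9K)$ are covered.
\end{proof}

\begin{remark}\label{rem:system}{\rm
This is the property needed for root finding. Let $M_1,M_2$ be $K$-stable and $\|\det M_i-p_i\|\le\varepsilon\|p_i\|$, where $\varepsilon\le1$. Suppose that a computed point $(x,y)$ is an exact eigenvalue of the two-parameter problem
$$(M_i+E_i)(x,y,1)\,v_i=0,\qquad v_i\ne0,\qquad i=1,2,$$
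with $\|E_i\|\le\nu\|M_i\|$ and $\nu\le1/K$. Then it is an exact common root of the polynomials $\widetilde p_i=\det(M_i+E_i)$, and $\|\widetilde p_i-p_i\|\le(\varepsilon+2K\nu)\|p_i\|$.
}\end{remark}

\section{Hessenberg representations}\label{sec:hess}

We first consider the problem in exact arithmetic. The following construction places $k$ points on the $k$th of $n-1$ lines, as in Radon's interpolation scheme \cite{Radon}. The points are allowed to coincide.

\begin{theorem}\label{thm:hess}
Let $p$ be a form of degree $n$, and let $\mathcal L_k=\{\ell_k=0\}$ for $k=1,\ldots,n-1$ be distinct lines, no two of which meet at a zero of $p$. Then $p$ is the determinant of an $n\times n$ upper Hessenberg matrix of linear forms with subdiagonal $\ell_1,\ldots,\ell_{n-1}$.
\end{theorem}

\begin{proof}
Let $m_{jk}$ for $j\le k$ be the unknown entries. The leading principal minors satisfy $h_0=1$ and
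\begin{equation}\label{eq:hess}
h_k=\sum_{j=1}^k(-1)^{k-j}\,m_{jk}\,h_{j-1}\,\ell_j\cdots\ell_{k-1}.
\end{equation}
For $k<n$ choose a nonzero binary form $f_k$ of degree $k$ on $\mathcal L_k$ that divides $p|_{\mathcal L_k}$. Let $J_k$ be the homogeneous ideal of all $F$ such that $f_j$ divides $F|_{\mathcal L_j}$ for $j=1,\ldots,k$; in particular, $J_0=\CC[x,y,z]$. For $j\ne k$ the form $f_j$ does not vanish at $\mathcal L_j\cap\mathcal L_k$. Hence
\begin{equation}\label{eq:cancel}
\ell_kF\in J_{k-1}\quad\mbox{implies}\quad F\in J_{k-1}.
\end{equation}
We show by induction on $k<n$ that the first $k$ columns can be chosen so that $J_k$ is generated by the forms $h_j\ell_{j+1}\cdots\ell_k$, $j=0,\ldots,k$, all of which have degree $k$. This is clear for $k=0$.

Assume the claim for $k-1$. Divisibility by $f_j$ imposes at most $j$ linear conditions, so the forms of degree $k-1$ in $J_{k-1}$ make up a space of dimension at least $\frac12k(k+1)-\frac12k(k-1)=k$. Restriction to $\mathcal L_k$ is injective on this space by \eqref{eq:cancel}, because $J_{k-1}$ contains no nonzero form of smaller degree. The restrictions therefore give all binary forms of degree $k-1$. After multiplying by linear forms, we see that the $k$th column in \eqref{eq:hess} can be chosen so that $h_k|_{\mathcal L_k}=f_k$. Then $h_k\in J_k$. Every form $F\in J_k$ can be written as $F=gh_k+\ell_kF'$, and $F'\in J_{k-1}$ by \eqref{eq:cancel}. Thus $J_k=(h_k)+\ell_kJ_{k-1}$, which is the claim for $k$.

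Finally, $p\in J_{n-1}$ has degree $n$, so it is a combination of the generators with linear coefficients. Up to signs these coefficients give the last column, and $h_n=p$.
\end{proof}

For any nonzero $p$ we can take $n-1$ distinct lines through one point where $p$ does not vanish. The proof then yields a minimal representation from the roots of $n-1$ univariate polynomials and linear algebra, with no special treatment of multiple factors. In particular, every sextic gets a $6\times6$ representation.

The theorem also removes the obstacle met in \cite[Section 8]{BP}. If $a=p(1,0,0)\ne0$, the reduction from \cite{BP} is
\begin{equation}\label{eq:bp}
p=a\prod_{j=1}^n(x-\alpha_jy-\beta_jz)+yz\,q_{n-2},
\end{equation}
where $\alpha_j$ and $\beta_j$ are the roots of $p(\cdot,1,0)$ and $p(\cdot,0,1)$. The ansatz of \cite{BP} is an upper triangular matrix, whose determinant is the first term of \eqref{eq:bp}, with one more entry $z$ in the lower left corner. To complete it, one needs a Hessenberg representation of $q_{n-2}$ with subdiagonal $x-\alpha_jy-\beta_jz$, $j=3,\ldots,n-1$.

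\begin{corollary}
Let $n\ge4$. If the lines $x-\alpha_jy-\beta_jz=0$ for $j=3,\ldots,n-1$ are distinct and no two of them meet at a zero of $p$, then the ansatz of \cite{BP} has a solution.
\end{corollary}

\begin{proof}
At a point where two of the lines meet, \eqref{eq:bp} gives $yz\,q_{n-2}=p\ne0$. So Theorem \ref{thm:hess} applies to $q_{n-2}$.
\end{proof}

The assumption holds for a generic $p$. However, the next example shows that this shape is not suitable for high degrees.

\begin{example}{\rm
Let $p=x^n+y^n+z^n$, and let $M$ be any solution of the ansatz, possibly with rescaled rows and columns, normalized so that $\det M=p$. Suppose that $M$ is $K$-stable. Let $E$ consist of the corner entry of $M$ alone, so that $\|E\|\le\|M\|$. Since $\det(M-\zeta E)$ is affine in $\zeta$, the bound for $\zeta=1/K$ gives $\|\det(M-E)\|\le(K+1)\|p\|=3(K+1)$. On the other hand, $\det(M-E)=\prod_j(x-\alpha_jy-\beta_jz)$ with $|\alpha_j|=|\beta_j|=1$. The mean of $\log|x-\alpha_jy-\beta_jz|$ over the torus is $0.3230\ldots$ by \cite{Smyth}. Therefore
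$$K\ge\tfrac13\,(1.38)^n-1$$
for every ordering of the roots.
}\end{example}

\section{Reduction to interpolation}\label{sec:red}

In this section and the next, $q\in\Pi_n$ is a polynomial whose coefficient $a$ at $x^n$ is nonzero, and $\mathcal C=\{q=0\}\subset\CC^2$. Let $\Delta$ be the set of all $t$ such that $q(\cdot,t)$ has a multiple root. The roots of $q(\cdot,t)$ are $O(|t|)$ as $t\to\infty$, so the discriminant has degree at most $n(n-1)$ in $t$. We assume that $\Delta\ne\CC$; then $\Delta$ has at most $n(n-1)$ points. For $t\notin\Delta$ we number the roots as $x_1(t),\ldots,x_n(t)$ and put
$$P_k(t)=(x_k(t),t),\qquad D_t=\operatorname{diag}(x_1(t),\ldots,x_n(t)).$$

Let $N=n(n-1)/2=\dim\Pi_{n-2}$. A set $Z\subset\mathcal C$ of $N$ \textit{nodes} is \textit{unisolvent} if no nonzero polynomial in $\Pi_{n-2}$ vanishes on it. Given $Z$, we say that $s\notin\Delta$ is \textit{free} if the line $y=s$ contains no node.

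Let $Z$ be unisolvent, $s$ free, and $V=\{g\in\Pi_{n-1}:g|_Z=0\}$. Restriction to the line $y=s$ is an isomorphism from $V$ onto the polynomials in $x$ of degree less than $n$. Indeed, an element of its kernel is $(y-s)f$, where $f\in\Pi_{n-2}$ vanishes on $Z$, and so it is zero. Moreover, for every $F\in\Pi_{n-1}$ the polynomial
\begin{equation}\label{eq:corr}
g=F-(y-s)f,\qquad\mbox{where $f\in\Pi_{n-2}$ and $f=\dfrac{F}{y-s}$ on $Z$,}
\end{equation}
lies in $V$ and agrees with $F$ on the line. Thus $V$ has a unique basis $g_1^s,\ldots,g_n^s$ such that
$$g_i^s(x,s)=\frac{q(x,s)}{x-x_i(s)}.$$
For free $s$ and $t$ we define the $n\times n$ \textit{transfer matrix} $T(s,t)$ by
\begin{equation}\label{eq:T}
T(s,t)_{ik}=\frac{g_i^s(P_k(t))}{q_x(P_k(t))}.
\end{equation}
Note that $T(s,s)=I$. The next lemma is an elementary form of the classical correspondence; $T$ is essentially the Cauchy kernel used in \cite{BV}.

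\begin{lemma}\label{lem:red}
Let $Z$ be unisolvent and let $s$ be free. There is a matrix function $\Phi(y)$, affine in $y$, such that $q(x,y)=a\det(xI-\Phi(y))$ and, for every free $t$,
\begin{equation}\label{eq:diag}
\Phi(t)=T(s,t)\,D_t\,T(s,t)^{-1},\qquad T(s,t)^{-1}=T(t,s).
\end{equation}
\end{lemma}

\begin{proof}
The polynomial $(x-x_i(s))g_i^s-q$ vanishes on the line $y=s$ and on $Z$. It is therefore $y-s$ times an element $\sum_j\Psi_{ij}g_j^s$ of $V$. With $\Phi(y)=D_s+(y-s)\Psi$ and $g^s=[g_1^s,\ldots,g_n^s]^T$ we get
\begin{equation}\label{eq:eig}
(xI-\Phi(y))\,g^s(x,y)=q(x,y)\,[1,\ldots,1]^T.
\end{equation}
For $t$ close to $s$ the vectors $g^s(P_k(t))$ are nonzero, so the $n$ distinct roots of $q(\cdot,t)$ are the eigenvalues of $\Phi(t)$. This proves that $q=a\det(xI-\Phi)$.

For a free $t$, equation \eqref{eq:eig} gives $\Phi(t)T(s,t)=T(s,t)D_t$. By comparing the values at the points $P_k(t)$ we find that $g^s=T(s,t)g^t$. In the same way $g^t=T(t,s)g^s$, so the two matrices are inverse to each other.
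\end{proof}

Since $\Phi$ is affine, it is determined by its values at two distinct free points $s$ and $s'$. With $T=T(s,s')$, a homogeneous representation of $q/a$ is
\begin{equation}\label{eq:M0}
M_0=xI-\frac{y-s'z}{s-s'}\,D_s-\frac{y-sz}{s'-s}\,TD_{s'}T^{-1}.
\end{equation}
The second identity in \eqref{eq:diag} will be important: an upper bound for all transfer matrices is also an upper bound for their inverses.

\begin{example}{\rm
Take $q=x^2-y^2-1$, $s=0$, and one node $(x_0,y_0)\in\mathcal C$ with $y_0\ne0$. If $\kappa=(x_0+1)/y_0$, then $g_1^s=x+1-\kappa y$, $g_2^s=x-1-y/\kappa$, and
$$xI-\Phi(y)=\left[\begin{matrix}x-1&\kappa y\cr y/\kappa&x+1\end{matrix}\right].$$
}\end{example}

\section{Extension from a line}\label{sec:ext}

In \eqref{eq:corr} we may compute $g_i^s$ from any extension $F$ of $q(x,s)/(x-x_i(s))$. For the obvious extension, which is constant in $y$, the quotient $F/q_x$ can be huge on other lines, because $q_x$ is tiny wherever the roots form a cluster. The following lemma provides an extension that is small wherever $q_x$ is. Its bound depends only on the distance to $\Delta\cup\{s\}$, and not on the degree or on the distances between the roots.

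We use two classical facts. First, given finitely many points of a compact Riemann surface and real numbers with sum zero, there is a meromorphic differential with at most simple poles at these points, with these residues, with no other poles, and with purely imaginary periods \cite{FK}. Second, by Bloch's theorem with the bound of Ahlfors \cite{Ahlfors}, a function $h$ that is holomorphic on $|y-t|<\rho$ and has $h'(t)\ne0$ maps some subdomain biholomorphically onto a disc of radius $\rho|h'(t)|/4$.

\begin{lemma}\label{lem:ext}
Let $s\notin\Delta$ and $1\le i\le n$. There exists $F\in\Pi_{n-1}$ such that $F(x,s)=q(x,s)/(x-x_i(s))$ and
\begin{equation}\label{eq:ext}
\left|\frac{F(P_k(t))}{q_x(P_k(t))}\right|\le\frac{14\,|t-s|}{\dist(t,\Delta\cup\{s\})}
\end{equation}
for all $t\notin\Delta\cup\{s\}$ and $k=1,\ldots,n$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the compact Riemann surface of the irreducible component of $\mathcal C$ through $P_i(s)$, and let $d$ be the degree of the function $y$ on $\Sigma$. Over a point $t\notin\Delta$ this function is unramified, and its fiber consists of $d$ of the points $P_k(t)$. Let $\omega$ be a differential as above, with residue $1-1/d$ at $P_i(s)$ and residue $-1/d$ at each of the other $d-1$ points over $s$. If $d=1$, we take $\omega=0$. The meromorphic function
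$$v=\frac1d+(y-s)\frac{\omega}{dy}$$
equals $1$ at $P_i(s)$ and $0$ at the other points over $s$. We extend it by zero to the remaining components of $\mathcal C$ and define, for $y\notin\Delta$,
$$F(x,y)=\sum_{k=1}^nv(P_k(y))\,\frac{q(x,y)}{x-x_k(y)}.$$
Then $F$ has the required restriction to $y=s$, and $F=v\,q_x$ at all points $P_k(t)$.

Let us show that $F\in\Pi_{n-1}$. The coefficient of $F$ at $x^j$ is a single-valued holomorphic function of $y\in\CC\setminus\Delta$. It has the form $\sum_kv(P_k(y))\,b_j(x_k(y),y)$ with $b_j\in\Pi_{n-1-j}$. At a point of $\Sigma$ over $y_0\in\Delta$ with ramification index $e$, the differential $\omega$ is holomorphic, so $v=O(|y-y_0|^{-1+1/e})$. The singularity of the coefficient at $y_0$ is therefore removable. Since $\omega$ is also holomorphic over $y=\infty$, the function $v$ is bounded there, and the coefficient is $O(|y|^{n-1-j})$. By Liouville's theorem it is a polynomial of degree at most $n-1-j$.

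It remains to estimate $v$, and we may assume that $d\ge2$. The function $\varphi=\operatorname{Re}\int\omega$ is single-valued and harmonic outside the poles. It tends to $-\infty$ at $P_i(s)$ and to $+\infty$ at the other poles. For a regular value $\beta$, the level curve $\{\varphi=\beta\}$ bounds the region $\{\varphi<\beta\}\cup\{P_i(s)\}$, which contains exactly one pole. Along the oriented boundary we have $\operatorname{Re}\omega=0$, while $\operatorname{Im}\omega$ is positive, as it is given by the outer normal derivative of $\varphi$. The residue theorem yields
\begin{equation}\label{eq:flux}
\int_{\varphi=\beta}|\omega|=2\pi(1-1/d)<2\pi.
\end{equation}

Let $P_k(t)\in\Sigma$ and $\rho=\dist(t,\Delta\cup\{s\})$. The disc $|y-t|<\rho$ lifts to a neighborhood of $P_k(t)$ that contains no pole. On it, $\omega=h'(y)\,dy$ for a holomorphic $h$ with $\operatorname{Re}h=\varphi$. If $h'(t)\ne0$, then $h$ maps a subdomain biholomorphically onto a disc of radius $\rho|h'(t)|/4$. A vertical chord of this disc comes from a part of a level curve of $\varphi$, and its length is the integral of $|\omega|$ over that part. All but finitely many levels are regular, so by \eqref{eq:flux} the diameter of the disc is at most $2\pi$. Hence $|h'(t)|\le4\pi/\rho$. As $\rho\le|t-s|$, we conclude that
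$$|v(P_k(t))|\le1+4\pi|t-s|/\rho\le14\,|t-s|/\rho.$$
\end{proof}

The polynomial $F$ and the differential $\omega$ serve only in the analysis. The algorithm never computes them.

\section{Choice of lines}\label{sec:lines}

Let $p$ be an arbitrary nonzero form of degree $n$, scaled so that $\|p\|_1=1$, and let $\varepsilon,\gamma\in(0,1)$. We set
$$m=16n^3,\qquad\delta=\frac{\varepsilon}{8(n+1)}.$$
Independently and uniformly we choose $c_1,c_2$ in the disc $|\zeta|\le\delta$, then $\sigma_1,\sigma_2$ in the disc $|\zeta|\le1/(2n)$, and $t_0$ on the unit circle. We define
\begin{equation}\label{eq:q}
\begin{gathered}
p_0=p+c_1x^n+c_2z^n,\qquad S(x,y,z)=(x,\,y+\sigma_1x,\,z+\sigma_2x),\\
q=p_0\circ S,\qquad t_j=t_0\exp(2\pi\mathrm ij/m),\quad j=0,\ldots,m-1.
\end{gathered}
\end{equation}
Composition with $S^{\pm1}$ increases the norms $\|\cdot\|$ and $\|\cdot\|_1$ of a form of degree $n$ by a factor of at most $(1+\frac1{2n})^n<\sqrt e$, and the norm of a pencil by a factor of at most $5/4$. In particular,
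\begin{equation}\label{eq:p0}
\|p_0-p\|\le2\delta\le\tfrac14\varepsilon\|p\|,\qquad\|q\|_1\le2.
\end{equation}
The candidates for the nodes are the points of $\mathcal C=\{q(x,y,1)=0\}$ on the lines $y=t_j$. We denote this set by $X$, and we put
$$\eta=\frac\delta6\sqrt{\frac\gamma m},\qquad R=\sqrt{\frac{96\,mn^3}\gamma},\qquad r=\frac\gamma{6mn^2}.$$
Note that $R$ and $r$ do not depend on $\varepsilon$.

\begin{lemma}\label{lem:lines}
With probability at least $1-\gamma/2$ the following hold.
\begin{enumerate}
\item[a)] The coefficient $a$ of $q$ at $x^n$ satisfies $|a|\ge\eta$, and $|q_x(x,t)|\ge\eta\max(1,|x|)^{n-2}$ for all $(x,t)\in X$. In particular, $X$ has $nm$ points.
\item[b)] $|x|\le R$ for all $(x,t)\in X$.
\item[c)] $\dist(t_j,\Delta)\ge r$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Since $a-c_1$ does not depend on $c_1$, the probability of $|a|<\eta$ is at most $\eta^2/\delta^2$. Fix $t=t_j$ and all parameters except $c_2$. Near the disc $|x|\le1$ we can write $q(x,t)=(1+\sigma_2x)^n(\psi(x)+c_2)$, where $\psi$ is holomorphic and independent of $c_2$, and $|1+\sigma_2x|^n\ge\frac12$ on the disc. If a root in this disc has $|q_x|<\eta$, then $-c_2$ lies in the image of $\{|x|\le1:|\psi'(x)|<2\eta\}$ under $\psi$. The real Jacobian of $\psi$ is $|\psi'|^2$, so the image has area at most $4\pi\eta^2$, and the probability is at most $4\eta^2/\delta^2$.

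For $|x|>1$ we put $\xi=1/x$ and vary $c_1$ instead. Now $\xi^nq(1/\xi,t)=\psi(\xi)+c_1$ for a polynomial $\psi$ independent of $c_1$, and $|\psi'(\xi)|=|q_x|/|x|^{n-2}$ at a root. The same argument gives the bound $\eta^2/\delta^2$. Altogether, a) fails with probability at most $(5m+1)\eta^2/\delta^2\le\gamma/6$.

b) Fix $c_1$, $c_2$, and $t=t_j$, and let $\sigma_0=\sigma_1-t\sigma_2$, so that $|\sigma_0|\le1/n$. If $q(x,t)=0$ and $|x|>R$, then $\sigma_2+1/x$ is a root of the polynomial $\zeta\mapsto p_0(1,\sigma_0+t\zeta,\zeta)$. This polynomial is nonzero for all but finitely many $\sigma_0$, and then $\sigma_2$ is confined to a set of area at most $n\pi/R^2$. By Fubini's theorem, the probability is at most
$$\frac\pi{n^2}\cdot\frac{n\pi}{R^2}\cdot\left(\frac{4n^2}\pi\right)^2=\frac{16n^3}{R^2}.$$
The sum over $j$ is $\gamma/6$.

c) The set $\Delta$ does not depend on $t_0$, and it has fewer than $n^2$ points whenever a) holds. A disc of radius $r<1$ contains an arc of the unit circle of length at most $2\pi r$. So the probability that a) holds and c) fails is at most $mn^2r=\gamma/6$.
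\end{proof}

\section{Choice of nodes}\label{sec:nodes}

In this section we assume that the conclusions of Lemma \ref{lem:lines} hold. Let $W$ be the $nm\times N$ weighted Vandermonde matrix with rows
\begin{equation}\label{eq:W}
W_P=\left[\frac{x^it^j}{q_x(x,t)}\right]_{i+j\le n-2},\qquad P=(x,t)\in X.
\end{equation}
It maps the coefficients of $f\in\Pi_{n-2}$ to the values of $f/q_x$ on $X$.

\begin{lemma}\label{lem:W}
The entries of $W$ are bounded by $1/\eta$, every row has norm at least $1/(2nR)$, and the smallest singular value is at least $1/(2n^2)$.
\end{lemma}

\begin{proof}
The first two claims follow from Lemma \ref{lem:lines} and $|q_x|\le2n\max(1,|x|)^{n-1}$. For the third, let $t=t_j$ and $q(x,t)=\sum_la_lx^l$. The coefficient of $q(x,t)/(x-x_k)$ at $x^i$ is
\begin{equation}\label{eq:defl}
\sum_{l>i}a_lx_k^{l-i-1}=-\sum_{l\le i}a_lx_k^{l-i-1}.
\end{equation}
Using the left side if $|x_k|\le1$ and the right side otherwise, we see that it is bounded by $2$. Suppose that $f\in\Pi_{n-2}$ and $|f/q_x|\le1$ on $X$. By the Lagrange formula, each coefficient of $f(\cdot,t_j)$ is bounded by $2n$. Parseval's identity on the $m>n$ points $t_j$ now gives $\|f\|_2\le2n^{3/2}$.
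\end{proof}

Let $W^*W=U^*U$ be the Cholesky factorization, so that $Q=WU^{-1}$ has orthonormal columns. We write $Q_P$ for its rows and $Q_Z$ for the submatrix of the rows in $Z$. The following is the volume sampler of \cite{HKPV}, in the rejection form found in \cite{BTA}.

\medskip
\noindent\rule{\textwidth}{1pt}
\noindent{\bf Algorithm 1.} Given $W$, the algorithm selects a set $Z\subset X$ of $N$ nodes.\\[-0.5em]
\noindent\rule{\textwidth}{0.5pt}
\begin{enumerate}
\item[(1)] Compute $U$ and the numbers $\|Q_P\|^2=W_P(W^*W)^{-1}W_P^*$ for $P\in X$. Set $Z=\emptyset$.
\item[(2)] Until $Z$ has $N$ elements, repeat:
\begin{enumerate}
\item[a)] Draw $P\in X$ with probability $\|Q_P\|^2/N$.
\item[b)] Compute the distance $d_P$ from $Q_P$ to the span of the rows of $Q_Z$, and add $P$ to $Z$ with probability $d_P^2/\|Q_P\|^2$.
\end{enumerate}
\item[(3)] Report a failure if Step (2) needs more than $\lceil N\log(6N/\gamma)\rceil$ trials.
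\end{enumerate}\vspace{-0.5em}
\noindent\rule{\textwidth}{0.5pt}
\medskip

The estimate in the next lemma is the one of Avron and Boutsidis \cite{AB}. We include the short proof.

\begin{lemma}\label{lem:nodes}
Let $\lambda=\sqrt{6Nnm/\gamma}$. With probability at least $1-\gamma/3$, Algorithm 1 returns a unisolvent set $Z$ with $\|Q_Z^{-1}\|\le\lambda$. In this case, for all $f\in\Pi_{n-2}$,
\begin{equation}\label{eq:leb}
\|f/q_x\|_{\ell^2(X)}\le\lambda\,\|f/q_x\|_{\ell^2(Z)}.
\end{equation}
\end{lemma}

\begin{proof}
Consider the process without the limit in Step (3). When $Z$ has $k$ elements, a trial adds $P$ with probability $d_P^2/N$, and $\sum_Pd_P^2=N-k$. The number of trials is thus distributed as in the coupon collector's problem with $N$ coupons. It exceeds an integer $J$ with probability at most $Ne^{-J/N}$, so it exceeds the limit with probability at most $\gamma/6$.

The product of the successive distances is $|\det Q_Z|$. Each ordering of a set $Z$ therefore has probability $|\det Q_Z|^2/N!$, and the set itself has probability $|\det Q_Z|^2$. By the Cauchy--Binet formula, the expected value of the squared Frobenius norm of $Q_Z^{-1}$ is at most
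$$\sum_{|Z|=N}\|\operatorname{adj}Q_Z\|_F^2=(nm-N+1)\sum_{|Y|=N-1}\det(Q_YQ_Y^*)=(nm-N+1)N.$$
By Markov's inequality, $\|Q_Z^{-1}\|>\lambda$ has probability at most $\gamma/6$. Finally, \eqref{eq:leb} holds because $WW_Z^{-1}=QQ_Z^{-1}$.
\end{proof}

Together with the extension from Section \ref{sec:ext}, this bounds the transfer matrices.

\begin{lemma}\label{lem:T}
If \eqref{eq:leb} holds, then for all free $s,t\in\{t_0,\ldots,t_{m-1}\}$,
$$\|T(s,t)\|\le\tau\quad\mbox{and}\quad\|T(s,t)^{-1}\|\le\tau,\qquad\mbox{where }\ \tau=56\,n^{3/2}\lambda/r.$$
\end{lemma}

\begin{proof}
We may assume that $t\ne s$. If $t_j\ne s$, then $|t_j-s|\ge4/m\ge r$, and hence $\dist(t_j,\Delta\cup\{s\})\ge r$. We write $g_i^s=F-(y-s)f$ as in \eqref{eq:corr}, with $F$ from Lemma \ref{lem:ext}. By \eqref{eq:ext}, $|f/q_x|\le14/r$ on $Z$, and \eqref{eq:leb} gives $\|f/q_x\|_{\ell^2(X)}\le14\lambda\sqrt N/r$. Since $|t-s|\le2$, we also have $|F/q_x|\le28/r$ at the points $P_k(t)$. The $i$th row of $T(s,t)$ thus has norm at most $28(\sqrt n+\lambda\sqrt N)/r\le56\,n\lambda/r$. This proves the first bound. The second follows from $T(s,t)^{-1}=T(t,s)$.
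\end{proof}

\section{Algorithm}\label{sec:alg}

We now collect the steps of the construction.

\medskip
\noindent\rule{\textwidth}{1pt}
\noindent{\bf Algorithm 2.} The input is a form $p$ of degree $n\ge2$ with $\|p\|_1=1$ and numbers $\varepsilon,\gamma\in(0,1)$. The output is an $n\times n$ pencil $M=xA+yB+zC$.\\[-0.5em]
\noindent\rule{\textwidth}{0.5pt}
\begin{enumerate}
\item[(1)] Draw $c_1,c_2,\sigma_1,\sigma_2,t_0$ as in Section \ref{sec:lines}. Compute the polynomial $q$ from \eqref{eq:q}, and let $a$ be its coefficient at $x^n$.
\item[(2)] Compute the roots of $q(\cdot,t_j)$ for $j=0,\ldots,m-1$. This gives $X$.
\item[(3)] Apply Algorithm 1 to the matrix \eqref{eq:W} to obtain the nodes $Z$.
\item[(4)] Let $s$ be the first free point among $t_0,\ldots,t_{m-1}$, and let $s'$ be the first among the free points that are farthest from $s$.
\item[(5)] For $i=1,\ldots,n$ compute $g_i^s$ from \eqref{eq:corr} with $F(x,y)=q(x,s)/(x-x_i(s))$, by solving a linear system with the matrix $W_Z$. Compute $T=T(s,s')$ from \eqref{eq:T}.
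\item[(6)] Form the pencil $M_0$ in \eqref{eq:M0} and return $M=a^{1/n}\,M_0\circ S^{-1}$, with any choice of the $n$th root.
\end{enumerate}\vspace{-0.5em}
\noindent\rule{\textwidth}{0.5pt}
\medskip

A few remarks on the steps:
\begin{itemize}
\item The algorithm makes no rank decisions and does not factor $p$. Singular points and multiple components are not treated separately.
\item Step (4) involves only the indices $j$, so it is not affected by rounding.
\item The matrices are in general complex, even for a real $p$.
\end{itemize}

\begin{theorem}\label{thm:exact}
Suppose that the conclusions of Lemmas \ref{lem:lines} and \ref{lem:nodes} hold, which happens with probability at least $1-5\gamma/6$. Then in exact arithmetic Algorithm 2 returns a pencil $M$ with $\det M=p_0$, and $M$ is $K_1$-stable for
$$K_1=3840\,n^3R\,\tau^4=O(n^{44}\gamma^{-7}).$$
\end{theorem}

\begin{proof}
By Lemma \ref{lem:red} we have $\det M_0=q/a$, and hence $\det M=q\circ S^{-1}=p_0$.

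At most $N$ of the points $t_j$ are not free. Every point of the unit circle is therefore within arc length $2\pi(N+1)/m<1/(4n)$ of a free $t_j$. In particular $|s-s'|\ge1$, so \eqref{eq:M0} and Lemma \ref{lem:T} give
\begin{equation}\label{eq:norm}
\|M_0\|\le1+4R\tau^2\le5R\tau^2.
\end{equation}

Let $\Omega$ be the set of points $(x,t,1)$ such that $t$ is a free $t_j$, $|x|=1$, and $|x-x_k(t)|\ge1/(32n^2)$ for all $k$. For a given $t$, the last condition excludes arcs of total length at most $2\pi n/(32n^2)<1/(4n)$. So we can reach $\Omega$ from any point $(x,y,1)$ of the torus by moving each of $x$ and $y$ along an arc of length at most $1/(4n)$. By Bernstein's inequality, a form $f$ of degree $n$ changes on the way by at most $\|f\|/2$. Thus
\begin{equation}\label{eq:norming}
\|f\|\le2\max_\Omega|f|.
\end{equation}
At a point of $\Omega$ we have $M_0=T(s,t)(xI-D_t)T(s,t)^{-1}$ by \eqref{eq:diag}, so
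\begin{equation}\label{eq:res}
\|M_0(x,t,1)^{-1}\|\le32n^2\tau^2.
\end{equation}

Put $K_0=640n^3R\tau^4$ and let $\|E\|=\nu\|M_0\|$ with $\nu\le1/K_0$. By \eqref{eq:norm} and \eqref{eq:res}, the matrix $M_0^{-1}E$ has norm at most $\mu=K_0\nu/(4n)$ at every point of $\Omega$. As $n\mu\le1$, we get on $\Omega$
$$|\det(M_0+E)-\det M_0|\le\big((1+\mu)^n-1\big)\,|\det M_0|\le2n\mu\,\|\det M_0\|.$$
Now \eqref{eq:norming} shows that $M_0$ is $K_0$-stable. The substitution $S$ changes the relative size of a perturbation of the pencil by a factor of at most $(5/4)^2<2$, and that of the determinant by a factor of at most $e<3$. Hence $M$ is $6K_0$-stable. The order of $K_1$ follows from $R,\lambda=O(n^3\gamma^{-1/2})$ and $1/r=O(n^5\gamma^{-1})$.
\end{proof}

\section{Rounding errors}\label{sec:round}

Let $\Lambda=n/(\varepsilon\gamma)$. We use floating-point arithmetic with $b$-bit mantissas, exponents of $O(b)$ bits, and unit roundoff $u=2^{-b}$. The coefficients of $p$ and the uniform random numbers are read to this precision. Arithmetic operations and elementary functions cost $b^{O(1)}$ bit operations. In Step (2) we allow any normwise backward stable root finder: up to the rounding of the output, it returns the exact roots of a polynomial at relative distance $n^{O(1)}u$ from the given one. A run that overflows or exceeds the bounds on the cost below is stopped and counted as a failure.

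\begin{theorem}\label{thm:main}
There are absolute constants $c$ and $c'$ with the following property. Let $p$ be any complex form of degree $n\ge2$, scaled so that $\|p\|_1=1$, and let $\varepsilon,\gamma\in(0,1)$. If Algorithm 2 is run with $b=\lceil c'\log\Lambda\rceil$ bits, then with probability at least $1-\gamma$ it returns an $n\times n$ pencil $\widehat M$ such that
$$\|\det\widehat M-p\|\le\varepsilon\|p\|\qquad\mbox{and}\qquad\widehat M\ \mbox{is $(n/\gamma)^c$-stable}.$$
The algorithm solves $16n^3$ univariate equations of degree $n$ and performs $O(n^6\log(n/\gamma))$ further operations. With a suitable root finder, the total number of bit operations is $O(n^6\log^c\Lambda)$.
\end{theorem}

\begin{proof}
\textit{The cost.} The coefficients of $q$ and of all $q(\cdot,t_j)$ take $O(n^5)$ operations. So do the numbers
$$w_i(P)=x^i/q_x(P),\qquad P=(x,t)\in X,\quad i=0,\ldots,n-1.$$
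We do not form $W$ or $Q$. Since $|t|=1$, the entry of $W^*W$ with indices $(i,j)$ and $(i',j')$ is
$$\sum_{t}t^{j'-j}\,\Gamma_t(i,i'),\qquad\mbox{where}\quad\Gamma_t(i,i')=\sum_{k=1}^n\overline{w_i(P_k(t))}\,w_{i'}(P_k(t)).$$
Each $\Gamma_t$ costs $O(n^3)$ operations, and $W^*W$ has only $O(n^3)$ distinct entries. We thus obtain it in $O(mn^3)=O(n^6)$ operations. Its Cholesky factor and its inverse $H$ cost $O(N^3)=O(n^6)$. Similarly,
$$\|Q_P\|^2=\sum_{i,i'}w_i(P)\overline{w_{i'}(P)}\ \sum_lt^l\sum_{j-j'=l}H_{(i,j),(i',j')}.$$
After the innermost sums are computed once, these numbers cost $O(n^3)$ operations per line. A trial in Algorithm 1 consists of a binary search in the cumulative probabilities, the computation of one row $Q_P$, and the application of fewer than $N$ stored Householder reflections. It costs $O(N^2)$, so all trials together cost $O(n^6\log(n/\gamma))$. Steps (4) to (6) cost $O(N^3)$.

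For Step (2) we can use Pan's algorithm \cite[Theorem 2.1.1]{Pan}. For $\beta\ge n\log_2n$ it splits a polynomial of degree $n$ with roots in the unit disc into linear factors, with relative error $2^{-\beta}$ in the coefficients, in $n\beta\log^{O(1)}(n\beta)$ bit operations. We scale $x$ by a power of two between $2R$ and $4R$ and take $\beta=O(b+n\log R)$. All calls together then need $n^5\log^{O(1)}\Lambda$ bit operations.

\textit{The errors.} We compare the actual run with the exact run that uses the same random numbers, and we assume that the conclusions of Lemmas \ref{lem:lines} and \ref{lem:nodes} hold for the exact run. We call a quantity \textit{moderate} if it is at most $\Lambda^{O(1)}$, and a computed value \textit{accurate} if its absolute error is at most $\Lambda^{O(1)}u$. The exponents are absolute and do not depend on $c'$. By the standard error bounds \cite{Higham}, sums, inner products, and Horner's rule in the unit disc give accurate results from accurate and moderate data of moderate length. The same is true for the Cholesky factorization, and for linear systems and least squares residuals computed by the Householder QR factorization, if the matrix has full rank and it and its pseudoinverse have moderate norms. The algorithm is a chain of a fixed number of such stages, which we check in turn.

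The coefficients of $q$ and of $q(\cdot,t_j)$ are accurate, since they are sums of terms whose absolute values add up to at most $2$.

At a root of $q(\cdot,t_j)$ with $|x|\le1$ the derivative is at least $\eta$, while the second derivative is $O(n^2)$ on the disc $|x|\le1+1/n$. So all other roots are at a distance of at least a constant times $\eta/n^2$. By Rouch\'e's theorem, a change of the coefficients of size $\Lambda^{O(1)}u$ moves this root by at most $\Lambda^{O(1)}u$. If $1<|x|\le R$, the same argument applies to the root $1/x$ of the reversed polynomial. Hence all computed roots are accurate.

The numbers $w_i(P)$ are bounded by $R/\eta$. If $|x|\le1$, they are accurate because $|q_x|\ge\eta$. Otherwise we divide the numerator and the denominator by $x^{n-1}$ and evaluate both as polynomials in $1/x$; the new denominator is at least $\eta/R$. By Lemma \ref{lem:W}, $W^*W$ and its inverse have moderate norms. So $U$, $H$, the rows $Q_P$, and their norms are accurate, and $1/\|Q_P\|$ is moderate.

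Each random decision in Algorithm 1 compares a new uniform number from $[0,1]$ with one or more thresholds. Suppose that the two runs have made the same decisions so far. The accepted rows are then among the rows of the final exact matrix $Q_Z$, so their smallest singular value is at least $1/\lambda$. The distance $d_P$ is a least squares residual, obtained from a single Householder factorization of these rows, and it is therefore accurate. Thus all thresholds are accurate. The runs can separate only if, in the exact run, one of the uniform numbers falls within $\Lambda^{O(1)}u$ of one of its thresholds. Each number is independent of its thresholds, and there are moderately many such pairs. So this event has probability at most $\Lambda^{O(1)}u$, which is less than $\gamma/6$ for a large $c'$. Outside it, both runs choose the same $Z$, $s$, and $s'$.

In Step (5) we compute the coefficients of $F$ from the appropriate side of \eqref{eq:defl}. They are accurate and bounded by $2$. The values of $F/q_x$ are their inner products with the numbers $w_i(P)$, and $|y-s|\ge4/m$ on $Z$. The right-hand sides of the linear systems are thus moderate and accurate. Since $\|W_Z^{-1}\|\le2n^2\lambda$, the matrix $T$ is accurate. By Lemma \ref{lem:T}, so is $T^{-1}$. Finally, $\eta\le|a|\le2$, so the computed $n$th root of $a$ is accurate, with the matching choice of the root in the exact run. We conclude that $\|\widehat M-M\|\le\Lambda^{O(1)}u$.

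\textit{The conclusion.} From $\|M\|^n\ge\|p_0\|\ge1/(2n+2)$ we get $\|M\|\ge1/3$. As $K_1$ is moderate, we can choose $c'$ so that
$$\|\widehat M-M\|\le\frac{\varepsilon}{4K_1}\,\|M\|.$$
By Theorem \ref{thm:exact} and \eqref{eq:p0},
$$\|\det\widehat M-p\|\le\tfrac14\varepsilon\|p_0\|+\tfrac14\varepsilon\|p\|\le\varepsilon\|p\|.$$
By Lemma \ref{lem:near} the pencil $\widehat M$ is $9K_1$-stable, and $9K_1\le(n/\gamma)^c$ for an absolute constant $c$. The total probability of failure is at most $5\gamma/6+\gamma/6=\gamma$.
\end{proof}

\begin{remark}{\rm
Since the stability constant $K=(n/\gamma)^c$ does not involve $\varepsilon$, the extra digits are needed only inside the algorithm. Let $u_0\le1/n$ be the unit roundoff of a machine, fix $\gamma$, and take $\varepsilon=u_0$. Then $b$ is a fixed multiple of the length of the machine mantissa. Rounding $\widehat M$ to machine numbers is a relative perturbation of size at most $\sqrt n\,u_0$. If $K\sqrt n\,u_0\le1$, the rounded matrices represent a polynomial within relative distance $(1+2K\sqrt n)\,u_0$ of $p$.
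}\end{remark}

\section{Conclusions}

Minimal size, arbitrary input, and numerical stability can be had at the same time. For every complex bivariate polynomial, a randomized algorithm computes a stable minimal representation with a prescribed backward error. Up to logarithmic factors, this costs no more than the $O(n^6)$ operations spent on the two-parameter eigenvalue problem that follows. In exact arithmetic, Theorem \ref{thm:hess} gives the construction for all polynomials that \cite{BP} obtained up to degree five.

Our bounds are worst-case bounds. We did not try to optimize the exponent in Theorem \ref{thm:exact}, which is too large to give useful guarantees in double precision, and we have not tested an implementation. Also, the results concern the linearization only. By Remark \ref{rem:system}, a backward stable solver for the two-parameter eigenvalue problem would now give a backward stable bivariate root finder, but the usual method of operator determinants has an instability of its own \cite{GT}, which we do not address.

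\begin{thebibliography}{99}

\bibitem{Ahlfors}
{\sc L.~V. Ahlfors}, {\em An extension of Schwarz's lemma}, Trans. Amer. Math. Soc., 43 (1938), pp.~359--364.

\bibitem{AB}
{\sc H.~Avron and C.~Boutsidis}, {\em Faster subset selection for matrices and applications}, SIAM J. Matrix Anal. Appl., 34 (2013), pp.~1464--1499.

\bibitem{BV}
{\sc J.~A. Ball and V.~Vinnikov}, {\em Zero-pole interpolation for matrix meromorphic functions on a compact Riemann surface and a matrix Fay trisecant identity}, Amer. J. Math., 121 (1999), pp.~841--888.

\bibitem{Banks}
{\sc J.~Banks, J.~Garza-Vargas, A.~Kulkarni, and N.~Srivastava}, {\em Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time}, Found. Comput. Math., 23 (2023), pp.~1959--2047.

\bibitem{BTA}
{\sc S.~Barthelm\'e, N.~Tremblay, and P.-O. Amblard}, {\em A faster sampler for discrete determinantal point processes}, in Proceedings of AISTATS, 2023.

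\bibitem{Beauville}
{\sc A.~Beauville}, {\em Determinantal hypersurfaces}, Michigan Math. J., 48 (2000), pp.~39--64.

\bibitem{Uniform}
{\sc A.~Boralevi, J.~van Doornmalen, J.~Draisma, M.~E. Hochstenbach, and B.~Plestenjak}, {\em Uniform determinantal representations}, SIAM J. Appl. Algebra Geom., 1 (2017), pp.~415--441.

\bibitem{BP}
{\sc A.~Buckley and B.~Plestenjak}, {\em Simple determinantal representations of up to quintic bivariate polynomials}, arXiv:1609.00498, 2016.

\bibitem{Dixon}
{\sc A.~C. Dixon}, {\em Note on the reduction of a ternary quantic to a symmetrical determinant}, Proc. Cambridge Philos. Soc., 11 (1902), pp.~350--351.

\bibitem{EM}
{\sc A.~Edelman and H.~Murakami}, {\em Polynomial roots from companion matrix eigenvalues}, Math. Comp., 64 (1995), pp.~763--776.

\bibitem{FK}
{\sc H.~M. Farkas and I.~Kra}, {\em Riemann Surfaces}, 2nd ed., Springer, New York, 1992.

\bibitem{GT}
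{\sc E.~Graf and A.~Townsend}, {\em Numerical instability of algebraic rootfinding methods}, arXiv:2408.02805, 2024.

\bibitem{Higham}
{\sc N.~J. Higham}, {\em Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, Philadelphia, 2002.

\bibitem{HKPV}
{\sc J.~B. Hough, M.~Krishnapur, Y.~Peres, and B.~Vir\'ag}, {\em Determinantal processes and independence}, Probab. Surv., 3 (2006), pp.~206--229.

\bibitem{Pan}
{\sc V.~Y. Pan}, {\em Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding}, J. Symbolic Comput., 33 (2002), pp.~701--733.

\bibitem{Ple}
{\sc B.~Plestenjak}, {\em Minimal determinantal representations of bivariate polynomials}, Linear Algebra Appl., 532 (2017), pp.~550--569; arXiv:1607.03969.

\bibitem{PH}
{\sc B.~Plestenjak and M.~E. Hochstenbach}, {\em Roots of bivariate polynomial systems via determinantal representations}, SIAM J. Sci. Comput., 38 (2016), pp.~A765--A788.

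\bibitem{Radon}
{\sc J.~Radon}, {\em Zur mechanischen Kubatur}, Monatsh. Math., 52 (1948), pp.~286--300.

\bibitem{Smyth}
{\sc C.~J. Smyth}, {\em On measures of polynomials in several variables}, Bull. Austral. Math. Soc., 23 (1981), pp.~49--63.

\bibitem{SV}
{\sc A.~Sommariva and M.~Vianello}, {\em Computing approximate Fekete points by QR factorizations of Vandermonde matrices}, Comput. Math. Appl., 57 (2009), pp.~1324--1336.

\bibitem{Vinnikov}
{\sc V.~Vinnikov}, {\em Complete description of determinantal representations of smooth irreducible curves}, Linear Algebra Appl., 125 (1989), pp.~103--140.

\end{thebibliography}

\end{document}
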